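\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H_1}
\newcommand{\cJ}{\mathcal J}
\newcommand{\hJ}{\hat{\mathcal J}}
\newcommand{\x}{\mathbf x}
\newcommand{\uu}{\mathbf u}
\newcommand{\Sx}{S_{\mathbf x}}
\newcommand{\Su}{S_{\mathbf u}}
\newcommand{\Pin}{\Pi_{\mathrm{in}}}
\newcommand{\Pout}{\Pi_{\mathrm{out}}}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
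\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{\bfseries Sharp data-independent guarantees for linear quadratic control with kernel Koopman models and the Nystr\"om method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many Nystr\"om landmarks a kernel Koopman regulator needs, if this number must be fixed before the data are seen. Existing guarantees cannot answer this question, since they assume that the learned model is stabilizable and depend on its Riccati operator and stability margin. We show that a ridge model fitted to trajectories of length $\ell$, with a kernel bounded by one, is stabilizable for every plant and all inputs when the regularization satisfies $\gamma>1/(2\ell+2)$, and that this threshold is exact. Above it, the Riccati operator is bounded in terms of the cost paid while collecting the data. For $\gamma\geq 1/(\ell+1)$, we then determine the worst-case performance of the Nystr\"om gain on the exact kernel model, up to absolute constants. With $m\geq C\gamma^{-2}$ well-chosen landmarks, the relative excess cost is of order $1/(\gamma^2m)$, and uniform sampling loses at most a logarithm. With $m\leq c\gamma^{-2}$, there are data on which no choice of landmarks gives a stabilizing gain. In the worst case, control thus needs the square of the number of landmarks that suffices for regression.
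\end{abstract}

\section{Introduction}

A popular way to control a nonlinear system is to lift its state to a feature space, fit linear dynamics there by least squares, and apply a linear design such as the linear quadratic regulator (LQR) \cite{brunton,korda}. When the features come from a reproducing kernel, the order of the fitted model grows with the size of the dataset. The Nystr\"om method reduces this order by projecting on the features of $m$ landmarks. For one-step prediction with regularization $\gamma$, about $1/\gamma$ landmarks are enough, up to a logarithm, whatever the data are \cite{rudi,meanti}.

Caldarelli et al.\ \cite{caldarelli} analyzed this approximation for control. They fix the training set, compute the LQR gain of the Nystr\"om model, and prove that its excess cost on the exact kernel model decays like $m^{-1}\log m$. Their result assumes that both learned models are stabilizable. Its constants, and the value of $m$ from which it applies, involve high powers of the norm of the learned Riccati operator $P$ and of the inverse stability margin. These quantities belong to the very model that the sketch is meant to avoid computing, and nothing is proved about their size.

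In this paper, we ask whether the LQR, like regression, has a landmark budget that is valid for all data. At first sight it should not, since a fitted pair $(A,B)$ could be arbitrarily close to an unstabilizable one. However, the training pairs are consecutive points of trajectories, so almost every regression output is also a regression input. We show that this fact alone controls the unknown quantities once $\gamma$ exceeds an explicit threshold, and we find the resulting budget.

The closest earlier results are of two kinds. The first is perturbation theory for the LQR \cite{mania,simchowitz,perdomo,newton}, whose bounds depend on the instance. Simchowitz and Foster \cite{simchowitz} require a model error of order $\n{P}^{-5}$, and Perdomo et al.\ \cite{perdomo}, in Hilbert spaces, one of order $\n{P}^{-3}$. The bound on the model error in \cite{caldarelli} is of order $1/(\gamma\sqrt m)$, and we will see that $\n{P}$ can be of order $1/\gamma$. Even together with our bound on $P$, these results would therefore ask for $m\gtrsim\gamma^{-8}$. The second kind concerns the stability of fitted models. Autocorrelation estimates of autoregressions are classically stable \cite{whittle}, and Van Gestel et al.\ \cite{vangestel} compute from the data a regularization level that enforces stability. Our threshold is a counterpart of these facts for controlled systems, and does not depend on the data. In the Koopman literature, stability or stabilizability is imposed during learning \cite{mamakoukas,fan}, or characterized for plants that have an exact linear embedding \cite{shang}.

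Our contributions are as follows:
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item we find the exact regularization level above which the learned model is always stabilizable, and we bound its Riccati operator by the average training cost (Theorem~\ref{t:apriori} and Proposition~\ref{p:threshold});
\item we bound the relative error of the Nystr\"om regulator without using any stability margin, and deduce that order $\gamma^{-2}$ landmarks are enough (Theorem~\ref{t:upper} and Corollary~\ref{c:uniform});
\item we prove matching lower bounds that hold for every choice of landmarks (Theorems~\ref{t:unstable} and~\ref{t:rate}).
\end{itemize}
Section~\ref{s:background} fixes the notation, and Section~\ref{s:models} recalls the two models and their regulators. Section~\ref{s:theory} states the guarantees, and Section~\ref{s:lower} shows that they cannot be improved. The proofs are in the appendices.

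\section{Background and notation}\label{s:background}

The data consist of $N\geq1$ trajectories, each with $\ell\geq 1$ transitions. Trajectory $j$ has states $\x^j_1,\dots,\x^j_{\ell+1}\in\R^d$ and inputs $\uu^j_1,\dots,\uu^j_\ell\in\R^{n_u}$, and we put $n=N\ell$. Our upper bounds assume nothing about how these sequences were produced. In our lower bounds they come from a plant in the class of \cite{caldarelli}, namely
\begin{equation}\label{e:plant}
\x_{t+1}=g(\x_t)+\mathfrak B\uu_t .
\end{equation}
Let $k$ be a kernel on $\R^d$, with reproducing kernel Hilbert space $\cH$ and feature map $\psi(\x)=k(\x,\cdot)$. The sampling operators $\Sx,Z:\cH\to\R^n$ and $\Su:\R^{n_u}\to\R^n$ are given, for $1\le j\le N$ and $1\le t\le\ell$, by
\[
(\Sx f)_{j,t}=\frac{f(\x^j_t)}{\sqrt n},\qquad
(Zf)_{j,t}=\frac{f(\x^j_{t+1})}{\sqrt n},\qquad
(\Su\uu)_{j,t}=\frac{\ip{\uu^j_t,\uu}}{\sqrt n}.
\]
We write $S=[\Sx,\Su]:\cH\times\R^{n_u}\to\R^n$.

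\paragraph*{Notations} The symbol $\n{\cdot}$ stands for Hilbert space norms and operator norms. We set $(a\otimes b)v=\ip{b,v}a$, and $\Pi^\perp=I-\Pi$ for an orthogonal projector $\Pi$. Eigenvalues refer to complexifications. The letters $c$ and $C$ denote positive absolute constants.

\section{Kernel Koopman models and their LQR}\label{s:models}

\paragraph*{Exact and Nystr\"om dynamics} Fix $0<\gamma\leq1$. Ridge regression of $\psi(\x_{t+1})$ on $(\psi(\x_t),\uu_t)$ gives the \emph{exact model} $z_{t+1}=Az_t+B\uu_t$, where
\begin{equation}\label{e:G}
G=[A,B]=Z^*H^{-1}S=Z^*S(S^*S+\gamma I)^{-1},\qquad H=SS^*+\gamma I .
\end{equation}
Let $\Pin$ and $\Pout$ project orthogonally on the spans of the features of two sets of at most $m$ landmarks. The \emph{Nystr\"om model} $\tilde G=[\tilde A,\tilde B]$ of \cite{caldarelli} is given by the same formula, with
\[
\tilde S=[\Sx\Pin,\Su],\qquad \tilde Z=Z\Pout,\qquad \tilde H=\tilde S\tilde S^*+\gamma I .
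\]
We measure the quality of the landmarks by
\begin{equation}\label{e:eta}
\eta=\max\bigl\{\n{\Sx\Pin^\perp}^2,\ \n{Z\Pin^\perp}^2,\ \n{\Sx\Pout^\perp}^2,\ \n{Z\Pout^\perp}^2\bigr\}.
\end{equation}
We will also need the \emph{residual operator} $W=\gamma Z^*H^{-1}Z$. Its name comes from the identity
\begin{equation}\label{e:residual}
\gamma\ip{y,H^{-1}y}=\min_{p\in\cH\times\R^{n_u}}\ \n{y-Sp}^2+\gamma\n{p}^2,\qquad y\in\R^n .
\end{equation}
Thus $\ip{f,Wf}$ is the penalized training error made in predicting the observable $f$ one step ahead.

\paragraph*{The regulators} Given bounded self-adjoint weights $Q$ and $R$, the LQR minimizes $\sum_{t\geq0}\ip{z_t,Qz_t}+\ip{\uu_t,R\uu_t}$ from a given $z_0$. A gain $K$ is \emph{stabilizing} if $A+BK$ has spectral radius below one, and the model is \emph{stabilizable} if it has such a gain. We use the following standard facts \cite{hager}, valid for $Q\succeq I$ and $R\succeq I$. For a stabilizable model, the minimal cost is $\cJ(z_0)=\ip{z_0,Pz_0}$, where $P$ solves the discrete algebraic Riccati equation. It is attained by the stabilizing gain $K=-(R+B^*PB)^{-1}B^*PA$. With $L=A+BK$,
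\begin{equation}\label{e:riccati}
P=Q+K^*RK+L^*PL,\qquad 0\preceq P-Q\preceq A^*PA .
\end{equation}
All our closed-loop operators have finite rank. Hence a gain that has finite cost from every $z_0$ is stabilizing.

We write $\tilde P$, $\tilde K$ and $\tilde W$ for the same objects in the Nystr\"om model. As in \cite{caldarelli}, $\hJ(z_0)$ denotes the cost of the feedback $\uu_t=\tilde Kz_t$ on the \emph{exact} model, and we study $\hJ-\cJ$.

\section{Theoretical analysis}\label{s:theory}

\paragraph*{Layout} Section~\ref{s:hyp} lists the hypotheses. In Section~\ref{s:apriori}, we bound the Riccati operator in the directions where the regression leaves a residual. In Section~\ref{s:upper}, we show that this is the only information about $P$ that is needed to analyze the sketch.

\subsection{Hypotheses}\label{s:hyp}

The next two assumptions are in force throughout. Neither of them involves the learned models.

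\begin{assumption}[Bounded kernel]\label{a:kernel}
For every $\x$, $k(\x,\x)\leq1$.
\end{assumption}

\begin{assumption}[Coercive weights]\label{a:weights}
$Q\succeq I$ and $R\succeq I$.
\end{assumption}

A kernel bounded by $\kappa^2$ is covered by dividing $k$ and $\gamma$ by $\kappa^2$, and the inputs by $\kappa$. Up to a common rescaling of $Q$ and $R$, Assumption~\ref{a:weights} is implicit in \cite{caldarelli}. Indeed, the proofs there take $Q$ and $R$ positive definite and $P\succeq I$, which forces $Q$ to be bounded below because $P-Q$ has finite rank.

\subsection{Stabilizability and size of the Riccati operator}\label{s:apriori}

Define the critical regularization and the average training cost as
\[
\gamma_*=\frac1{2(\ell+1)},\qquad
\bar c=\frac1n\sum_{j=1}^N\sum_{t=1}^\ell\Bigl(\ip{\psi(\x^j_{t+1}),Q\psi(\x^j_{t+1})}+\ip{\uu^j_t,R\uu^j_t}\Bigr).
\]
If the inputs have norm at most one, then $\bar c\leq\n Q+\n R$.

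\begin{theorem}[A priori bounds for $P$]\label{t:apriori}
Let $\gamma>\gamma_*$. For every dataset, the exact model is stabilized by
\[
K_0=\Su^*\Sx(\Sx^*\Sx+\gamma I)^{-1},
\]
which is the ridge regression of the training inputs on the training states. Moreover,
\begin{equation}\label{e:apriori}
\tr(P-Q)\leq\frac{\bar c}{2(\gamma-\gamma_*)},\qquad
\tr(PW)\leq\frac{3\gamma\,\bar c}{2(\gamma-\gamma_*)} .
\end{equation}
\end{theorem}
\begin{proof}
Closing the loop with $K_0$ gives the model that one would have fitted by ignoring the inputs. This is a ridge version of the covariance parameterization in \cite{zhao}. The energy of that model can only grow at the ends of the trajectories. Appendix~\ref{ap:apriori} gives the argument.
\end{proof}

The theorem needs no excitation, mixing or model accuracy, and $A$ itself may be unstable. It also applies to the Nystr\"om model when $\Pin=\Pout$, since that model is the exact one for the features $\Pin\psi$. For a single trajectory, the hypothesis is just $\gamma>1/(2n+2)$. Below the threshold, the conclusion can fail on a very benign plant.

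\begin{proposition}[The threshold is exact]\label{p:threshold}
Let $\ell\geq1$ and $\gamma<\gamma_*$. There are a linear plant $\x_{t+1}=F\x_t+\mathfrak Bu_t$ with $\n F<1$, and a finite set of initial states, with the following property. If each initial state is run with all input sequences in $\{\pm1\}^\ell$, then the exact model for the Gaussian kernel is not stabilizable.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:threshold}.
\end{proof}

\begin{remark}
Take $k(x,x')=xx'$ on $[0,1]$, $Q=1$, and the single trajectory $x_t=t/(\ell+1)$ with zero input. Then $B=0$ and $A=(v+\gamma_*)/(v+\gamma)$, where $v=\ell^{-1}\sum_{t\le\ell}x_t^2$. So stabilizability can also fail at $\gamma=\gamma_*$. For $\gamma>\gamma_*$ we have $P-Q=A^2/(1-A^2)$, and the ratio of the two sides of the first bound in \eqref{e:apriori} tends to one as $\gamma\to0$.
\end{remark}

\subsection{Accuracy of the Nystr\"om regulator}\label{s:upper}

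Although $\n P$ can be of order $1/\gamma$, the second bound in \eqref{e:apriori} is of order one. For a stabilizable exact model, we therefore set
\[
\Lambda=\max\bigl\{\n Q,\ \n{P^{1/2}WP^{1/2}}\bigr\},\qquad
\epsilon=\frac{\sqrt{\Lambda\eta}}{\gamma},
\]
and we define $\tilde\Lambda$ and $\tilde\epsilon$ in the same way from $\tilde P$ and $\tilde W$. By Theorem~\ref{t:apriori},
\begin{equation}\label{e:Lambda}
\Lambda\leq\Lambda_0:=\max\{\n Q,3\bar c\}\qquad\text{whenever }\gamma\geq2\gamma_* .
\end{equation}

\begin{theorem}[Relative error of the Riccati operator and of the objective]\label{t:upper}
Suppose that the exact model is stabilizable and that $\epsilon\leq1/32$. Then the Nystr\"om model is stabilizable, $\tilde K$ stabilizes the exact model, and
\[
(1-5\epsilon)^2P\preceq\tilde P\preceq(1-4\epsilon)^{-2}P .
\]
Furthermore, for every $z_0\in\cH$,
\begin{equation}\label{e:upper}
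\hJ(z_0)-\cJ(z_0)\leq140\,\frac{\Lambda\eta}{\gamma^2}\,\cJ(z_0).
\end{equation}
\end{theorem}
\begin{proof}
We compare the trajectories of the two models, in the spirit of the gap metric \cite{georgiou}, instead of their Riccati equations. After the first time step, the part of the model error that $P$ can amplify is a product of two projection errors, as in Galerkin methods \cite{babuska}. This part enters through the operator $Z^*H^{-1}$, where $P$ is controlled by $\Lambda$. The details are in Appendix~\ref{ap:upper}.
\end{proof}

The landmarks must thus resolve the kernel at the scale $\eta\approx\gamma^2$, whereas regression only asks for $\eta\approx\gamma$. Known sampling results translate this into a number of landmarks.

\begin{lemma}[Landmark selection]\label{l:landmarks}
Let $0<\delta\leq1/2$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item If each landmark set consists of $m$ points drawn uniformly from the $N(\ell+1)$ training states, then $\eta\leq\frac{96}m\log\frac{8m}{5\delta}$ with probability at least $1-\delta$. For $N=1$, the same holds if the two sets are drawn from the regression inputs and outputs respectively, as in \cite{caldarelli}.
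\item There is a set of at most $m$ training states which, used for both projectors, gives $\eta\leq C/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We deduce this from \cite{caldarelli,rudi,cohen} in Appendix~\ref{ap:landmarks}.
\end{proof}

\begin{corollary}[Data-independent guarantee]\label{c:uniform}
Let $\gamma\geq1/(\ell+1)$, and sample the landmarks as in Lemma~\ref{l:landmarks}(a), with $m\geq10^5\Lambda_0\gamma^{-2}\log\frac{8m}{5\delta}$. For every dataset, with probability at least $1-\delta$, the gain $\tilde K$ exists, stabilizes the exact model, and satisfies
\[
\hJ(z_0)-\cJ(z_0)\leq\frac{1.4\cdot10^4\,\Lambda_0}{\gamma^2m}\log\Bigl(\frac{8m}{5\delta}\Bigr)\,\cJ(z_0)\qquad\text{for all }z_0\in\cH .
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{t:apriori}, \eqref{e:Lambda}, Lemma~\ref{l:landmarks}(a) and Theorem~\ref{t:upper}.
\end{proof}

For $\gamma_*<\gamma<2\gamma_*$, the corollary holds with $3\bar c$ replaced in $\Lambda_0$ by the second bound in \eqref{e:apriori}.

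\begin{remark}
The simulations in \cite{caldarelli} use short trajectories with $\gamma<\gamma_*$. By Proposition~\ref{p:threshold}, no guarantee can cover all data in that regime. Theorem~\ref{t:upper} remains valid there, and it has a version that avoids the exact Riccati equation. If the Nystr\"om model is stabilizable and $\tilde\epsilon\leq1/32$, then Steps 3 and 4 of its proof show that $\tilde K$ stabilizes the exact model, with $\hJ-\cJ\leq140\,\tilde\epsilon^2\cJ$.
\end{remark}

\section{Lower bounds}\label{s:lower}

We now show that no landmark selection rule can improve the order $\gamma^{-2}$, even a rule that knows the exact model. The first result uses one fixed stationary kernel on $\R^3$,
\begin{equation}\label{e:kernel}
k(\x,\x')=\tfrac14\cos(x_1-x_1')+\tfrac14\cos(x_2-x_2')\,(1-|x_3-x_3'|)_+ .
\end{equation}

\begin{theorem}[Landmarks needed for stability]\label{t:unstable}
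Let $\gamma\leq10^{-4}$ and $\ell\geq1$. For the kernel \eqref{e:kernel}, there is a dataset from a plant \eqref{e:plant}, with scalar inputs in $[-1,1]$, whose exact model is stabilizable and has the following property. For all sets of at most $10^{-6}\gamma^{-2}$ input and output landmarks in $\R^3$, and all weights $Q$ and $R$, the gain $\tilde K$, if it exists, does not stabilize the exact model.
\end{theorem}
\begin{proof}
The exact model has one slowly growing mode. The sign of the effect of the input on this mode is decided jointly by about $\gamma^{-2}$ weak features. A sketch that misses most of them loses this sign. See Appendix~\ref{ap:unstable}.
\end{proof}

\begin{theorem}[Lower bound for $\hJ-\cJ$]\label{t:rate}
Let $\ell\geq1$, $m\geq\gamma^{-2}$, $Q=I$ and $R=1$. There are a stationary kernel, a dataset from a plant \eqref{e:plant} with inputs $\pm1$ and stabilizable exact model, and a state $\x_0$, with the following property. For all sets of at most $m$ landmarks among the training states for which $\tilde K$ exists,
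\[
\hJ(\psi(\x_0))-\cJ(\psi(\x_0))\geq\frac{c}{\gamma^2m}\,\cJ(\psi(\x_0)).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:rate}.
\end{proof}

To summarize, take $Q=I$ and $R=I$, and define
\[
\mathcal E(\gamma,\ell,m)=\sup_{k,\ \text{data}}\ \ \inf_{\text{landmarks}}\ \ \sup_{\x_0}\ \frac{\hJ(\psi(\x_0))-\cJ(\psi(\x_0))}{\cJ(\psi(\x_0))}.
\]
The first supremum is over nonzero stationary kernels satisfying Assumption~\ref{a:kernel}, in any dimension, and over datasets of trajectories of length $\ell$ with inputs of norm at most one. The infimum is over sets of at most $m$ training states. The ratio is taken to be $\infty$ if $\tilde K$ does not exist or does not stabilize the exact model.

\begin{corollary}[Worst-case performance]\label{c:minimax}
Let $\gamma\leq10^{-4}$. If $\gamma<\gamma_*$, then $\mathcal E(\gamma,\ell,m)=\infty$ for every $m$. If $\gamma\geq2\gamma_*$, then
\[
\mathcal E(\gamma,\ell,m)=\infty\quad\text{for }m\leq \frac c{\gamma^{2}},\qquad\quad
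\frac c{\gamma^2m}\leq\mathcal E(\gamma,\ell,m)\leq\frac C{\gamma^2m}\quad\text{for }m\geq \frac C{\gamma^{2}}.
\]
For $\gamma_*<\gamma<2\gamma_*$, the same holds with $C$ replaced by $C\gamma/(\gamma-\gamma_*)$.
\end{corollary}
\begin{proof}
The lower bounds are Proposition~\ref{p:threshold} and Theorems~\ref{t:unstable} and~\ref{t:rate}. Since $\bar c\leq2$, Theorem~\ref{t:apriori} gives $\Lambda\leq3\gamma/(\gamma-\gamma_*)$. The upper bound follows from Theorem~\ref{t:upper} and Lemma~\ref{l:landmarks}(b).
\end{proof}

\section{Conclusions}

We have shown that the stabilizability of a kernel Koopman model is automatic exactly when $\gamma>1/(2\ell+2)$. Away from this threshold, order $\gamma^{-2}$ landmarks are necessary and sufficient for its LQR in the worst case. Like those of \cite{caldarelli}, our results compare two learned models and do not certify the closed loop on the nonlinear plant, where linear lifted models have known limitations \cite{shang,heeg}. In fact, Theorem~\ref{t:apriori} holds even for an unstable plant with $\mathfrak B=0$. Above the threshold, solvability of the learned Riccati equation is therefore no evidence that the plant can be stabilized. We have not treated weights $Q$ that fail to be coercive. We also leave open whether strong excitation lowers the number of landmarks needed for stability alone: the data in Theorem~\ref{t:rate} are strongly excited, but those in Theorem~\ref{t:unstable} are not.

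\appendix

\section{Stabilizability of the exact model}

\subsection{Proof of Theorem~\ref{t:apriori}}\label{ap:apriori}

Let $D=\Sx^*\Sx+\gamma I$. For $z\in\cH$ we have $(S^*S+\gamma I)(D^{-1}z,0)=(z,K_0z)$. By \eqref{e:G},
\[
L_0:=A+BK_0=Z^*\Sx D^{-1}.
\]

\paragraph*{Stability} Since $L_0$ has finite rank, it is enough to bound the eigenvalues of $L_0^*$. Let $L_0^*f=\lambda f$ with $\n f=1$. Then $\Sx^*Zf=\lambda Df$, and so
\[
|\lambda|\,(\n{\Sx f}^2+\gamma)=|\ip{Zf,\Sx f}| .
\]
On one trajectory, put $a_t=|f(\x_t)|\leq1$ for $1\le t\le \ell+1$, and $a_0=0$. By the Cauchy--Schwarz inequality,
\[
2\sum_{t=1}^\ell(a_ta_{t+1}-a_t^2)=a_{\ell+1}^2-\sum_{t=0}^{\ell}(a_{t+1}-a_t)^2\leq a_{\ell+1}^2-\frac{a_{\ell+1}^2}{\ell+1}\leq\frac\ell{\ell+1}.
\]
Summing over the trajectories and dividing by $2n$ gives $|\ip{Zf,\Sx f}|\leq\n{\Sx f}^2+\gamma_*$. Hence $|\lambda|<1$.

\paragraph*{An energy estimate} Given $y\in\R^n$, define
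\[
y_0=y,\qquad h_{i+1}=D^{-1}\Sx^*y_i,\qquad y_{i+1}=Zh_{i+1}.
\]
Then $h_{i+1}=L_0^*h_i$ for $i\geq1$, so both sequences decay geometrically. The following sums are therefore finite:
\[
\mathsf M=\sum_{i\geq1}\n{h_i}^2,\quad
\mathsf E=\sum_{i\geq0}\n{y_i-\Sx h_{i+1}}^2,\quad
\mathsf I=\frac1n\sum_{i\geq1}\sum_jh_i(\x^j_1)^2,\quad
\mathsf T=\frac1n\sum_{i\geq1}\sum_jh_i(\x^j_{\ell+1})^2 .
\]
Assumption~\ref{a:kernel} gives $\mathsf T\leq\mathsf M/\ell$. The normal equation $\Sx^*(y_i-\Sx h_{i+1})=\gamma h_{i+1}$ yields
\[
\n{y_i}^2=\n{y_i-\Sx h_{i+1}}^2+2\gamma\n{h_{i+1}}^2+\n{\Sx h_{i+1}}^2 .
\]
Also, $\n{\Sx h}^2=\n{Zh}^2+\frac1n\sum_j\bigl(h(\x^j_1)^2-h(\x^j_{\ell+1})^2\bigr)$ for every $h$. Summing over $i\geq0$, we obtain
\begin{equation}\label{e:energy}
\n y^2=\mathsf E+\mathsf I+2\gamma\mathsf M-\mathsf T .
\end{equation}
For $i\geq1$ and each $j$, we have the telescoping sum
\[
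h_i(\x^j_{\ell+1})=\sum_{p=0}^{\ell-1}\bigl[h_{i+p}(\x^j_{\ell+1-p})-h_{i+p+1}(\x^j_{\ell-p})\bigr]+h_{i+\ell}(\x^j_1).
\]
The bracket is $\sqrt n$ times the entry $(j,\ell-p)$ of $y_{i+p}-\Sx h_{i+p+1}$, and distinct triples $(i,j,p)$ give distinct terms of $\mathsf E$. By the Cauchy--Schwarz inequality, $\mathsf T\leq(\ell+1)(\mathsf E+\mathsf I)$. Then \eqref{e:energy} gives
\begin{equation}\label{e:M}
\n y^2\geq2\gamma\mathsf M-\frac{\ell}{\ell+1}\mathsf T\geq2(\gamma-\gamma_*)\mathsf M .
\end{equation}
Using \eqref{e:energy} again, together with $1/\ell\leq4\gamma_*$ and $\gamma>\gamma_*$, we get
\begin{equation}\label{e:EM}
\mathsf E+\gamma\mathsf M\leq\n y^2+\mathsf T-\gamma\mathsf M\leq\n y^2+3\gamma_*\mathsf M\leq\frac{3\gamma}{2(\gamma-\gamma_*)}\n y^2 .
\end{equation}

\paragraph*{The cost of $K_0$} The matrix $Y=ZQZ^*+\Su R\Su^*$ is positive semi-definite with trace $\bar c$. Write it as a finite sum $Y=\sum_yy\otimes y$, so that $\sum_y\n y^2=\bar c$, and attach to each $y$ the sequences above. The cost operator $P_0$ of the gain $K_0$ satisfies $P\preceq P_0$ and
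\[
P_0-Q=\sum_{i\geq0}(L_0^*)^i\,D^{-1}\Sx^*Y\Sx D^{-1}\,L_0^i=\sum_y\sum_{i\geq1}h_i\otimes h_i .
\]
The first bound in \eqref{e:apriori} follows from \eqref{e:M}. Since $ZQZ^*\preceq Y$, we also have $ZPZ^*\preceq\sum_y\sum_{i\geq0}y_i\otimes y_i$. Taking $p=(h_{i+1},0)$ in \eqref{e:residual}, we find
\[
\tr(PW)=\gamma\tr(H^{-1}ZPZ^*)\leq\sum_y\sum_{i\geq0}\Bigl(\n{y_i-\Sx h_{i+1}}^2+\gamma\n{h_{i+1}}^2\Bigr).
\]
The second bound now follows from \eqref{e:EM}. \qed

\subsection{Proof of Proposition~\ref{p:threshold}}\label{ap:threshold}

Let $k(\x,\x')=\exp(-\n{\x-\x'}^2/2)$ on $\R^{1+M\ell}$, with orthonormal basis $\mathbf b_0$ and $\mathbf b_{j,t}$, $1\le j\leq M$, $1\le t\leq\ell$. Put $a_t=t/(\ell+1)$ and $\varrho_t=\sqrt{-2\log a_t}$, so that $\varrho_1>\dots>\varrho_{\ell+1}=0$. Define
\[
F\mathbf b_{j,t}=\frac{\varrho_{t+1}}{\varrho_t}\mathbf b_{j,t+1}\quad(t<\ell),\qquad F\mathbf b_{j,\ell}=F\mathbf b_0=0,\qquad\mathfrak B=\nu\mathbf b_0 .
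\]
Then $\n F<1$. The initial states are $\varrho_1\mathbf b_{j,1}$, $1\le j\leq M$.

First let $\nu=0$. The states do not depend on the inputs, so $\Su^*\Sx=0$ and $A=Z^*\Sx(\Sx^*\Sx+\gamma I)^{-1}$. Let $e=\psi(0)$. Evaluating the kernel shows that the vectors $\psi(\varrho_t\mathbf b_{j,t})-a_te$ have norm at most one, and are orthogonal to $e$ and to each other. Hence $\Sx$ and $Z$ have norm at most $(M\ell)^{-1/2}$ on the orthogonal complement of $e$. It follows that $\n{A-a\,e\otimes e}\to0$ as $M\to\infty$, where
\[
a=\frac{\ell^{-1}\sum_{t=1}^\ell a_ta_{t+1}}{\ell^{-1}\sum_{t=1}^\ell a_t^2+\gamma}=\frac{\ell^{-1}\sum_{t=1}^\ell a_t^2+\gamma_*}{\ell^{-1}\sum_{t=1}^\ell a_t^2+\gamma}>1 .
\]
The operator $A$ is continuous in $\nu$. We can thus fix $M$, and then $\nu>0$, so that $\n{A-a\,e\otimes e}<(a-1)/2$.

Let $U$ be the isometry of $\cH$ induced by changing the sign of the coordinate along $\mathbf b_0$. The dataset is invariant under this reflection combined with $u\mapsto-u$. Therefore $UA=AU$ and $UB=-B$. The subspace $\{f:Uf=f\}$ contains $e$, is invariant under $A^*$, and is annihilated by $B^*$. On the circle $|\lambda-a|=(a-1)/2$, the resolvent of $a\,e\otimes e$ has norm $2/(a-1)$. So the Riesz projection of this circle keeps rank one along the segment from $a\,e\otimes e$ to $A^*$, both restricted to that subspace. We obtain $f\neq0$ with $A^*f=\lambda f$, $|\lambda|>1$ and $B^*f=0$. Then $(A+BK)^*f=\lambda f$ for every gain $K$. \qed

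\section{Accuracy of the Nystr\"om regulator}\label{ap:upper}

For a sequence $w=(w_t)_{t\geq0}$ with $w_t=(z_t,\uu_t)$, let
\[
\n w_{T}^2=\sum_{t=0}^T\ip{z_t,Qz_t}+\ip{\uu_t,R\uu_t}\ \geq\ \sum_{t=0}^T\n{w_t}^2 .
\]
We write $\n w_{\cJ}$ for the limit as $T\to\infty$, and $\ip{\cdot,\cdot}_{\cJ}$ for the associated inner product.

\subsection{Shadowing the trajectories of one model by the other}

Number the exact and the Nystr\"om model as $1$ and $2$, in either order, and index their operators accordingly.

\begin{lemma}\label{l:shadow}
Suppose that model $1$ is stabilizable and that $\epsilon_1=\sqrt{\Lambda_1\eta}/\gamma\leq1/8$. Let $w$ be any trajectory of model $2$. Define its \emph{shadow} $w'$ as the trajectory of model $1$ with $z_0'=z_0$ and $\uu'_t=\uu_t+K_1(z'_t-z_t)$. Then $\n{w'-w}_T\leq4\epsilon_1\n w_T$ for every $T$.
\end{lemma}

\begin{proof}
Let $F=Z_1^*H_1^{-1}$, and let $S_{1,\x}$ be the state block of $S_1$, so that $A_1=FS_{1,\x}$. By definition, $\n{P_1^{1/2}Z_1^*H_1^{-1/2}}^2\leq\Lambda_1/\gamma$. We also have $\n{H_1^{-1/2}}\leq\gamma^{-1/2}$ and $\n{H_1^{-1/2}S_1}\leq1$. With \eqref{e:riccati} and $\gamma\le1$, this gives
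\begin{equation}\label{e:Pbounds}
\n{P_1^{1/2}F}\leq\frac{\sqrt{\Lambda_1}}\gamma,\qquad
\n{P_1-Q}\leq\frac{\Lambda_1}\gamma,\qquad
\n{P_1}\leq\frac{2\Lambda_1}\gamma .
\end{equation}

\emph{The model error.} The difference $y_t=z'_t-z_t$ satisfies $w'_t-w_t=(y_t,K_1y_t)$ and
\[
y_0=0,\qquad y_{t+1}=L_1y_t+v_t,\qquad v_t=(G_1-G_2)w_t .
\]
Put $\alpha_t=H_2^{-1}S_2w_t$. Then $z_{t+1}=Z_2^*\alpha_t$ and $\n{\alpha_t}\leq\n{w_t}/(2\sqrt\gamma)$. We can write $v_t=Fp_t+q_t$, with
\[
p_t=(S_1-S_2)w_t+(H_2-H_1)\alpha_t,\qquad q_t=(Z_1-Z_2)^*\alpha_t .
\]
Up to signs, $(S_1-S_2)w_t=\Sx\Pin^\perp z_t$, $H_2-H_1=\Sx\Pin^\perp\Sx^*$ and $q_t=\Pout^\perp Z^*\alpha_t$. By \eqref{e:eta} and the triangle inequality, both $\n{\Pin^\perp Z_2^*}$ and $\n{S_{1,\x}\Pout^\perp}$ are at most $2\sqrt\eta$. Consequently,
\begin{gather*}
\n{q_t}\leq\sqrt\eta\,\n{\alpha_t},\qquad
\n{S_{1,\x}q_t}\leq2\eta\n{\alpha_t},\qquad
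\n{p_0}\leq\sqrt\eta\,\n{w_0}+\eta\n{\alpha_0},\\
\n{p_t}\leq2\eta\n{\alpha_{t-1}}+\eta\n{\alpha_t}\quad(t\geq1).
\end{gather*}
Since $\sqrt{\eta/\gamma}\leq\epsilon_1\leq1/8$, the bounds \eqref{e:Pbounds} give, at time zero,
\begin{equation}\label{e:v0}
\n{P_1^{1/2}v_0}\leq\epsilon_1\Bigl(1+\frac12\sqrt{\eta/\gamma}+\frac1{\sqrt2}\Bigr)\n{w_0}\leq2\epsilon_1\n{w_0}.
\end{equation}
For $t\geq1$, we split $P_1v_t=P_1Fp_t+(P_1-Q)q_t+Qq_t$. By \eqref{e:riccati}, the middle term has norm at most $\n{P_1-Q}^{1/2}\n{P_1^{1/2}FS_{1,\x}q_t}$. Using $Q\succeq I$, we get
\[
\n{Q^{-1/2}P_1v_t}\leq\frac{\Lambda_1\eta}{\gamma^{3/2}}\Bigl(2\sqrt2\,\n{\alpha_{t-1}}+(\sqrt2+2)\n{\alpha_t}\Bigr)+\sqrt{\Lambda_1\eta}\,\n{\alpha_t}.
\]
Therefore
\begin{equation}\label{e:vt}
\Bigl(\sum_{t=1}^T\n{Q^{-1/2}P_1v_t}^2\Bigr)^{1/2}\leq\Bigl(\frac{3\sqrt2+2}2\,\epsilon_1^2+\frac{\epsilon_1}2\Bigr)\n w_T\leq\epsilon_1\n w_T .
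\end{equation}

\emph{The response.} By linearity, we can treat $v_0$ and $(v_t)_{t\geq1}$ separately. The response to $v_0$ is the optimal trajectory of model $1$ from the state $v_0$, delayed by one step. Its norm is at most $\n{P_1^{1/2}v_0}\leq2\epsilon_1\n w_T$, by \eqref{e:v0}. Now let $y$ denote the response to $(v_t)_{t\geq1}$, so that $y_0=y_1=0$, and put $c_t=\ip{y_t,(Q+K_1^*RK_1)y_t}$. From \eqref{e:riccati} and $L_1y_t=y_{t+1}-v_t$, we have for $t\geq1$
\[
c_t+\ip{y_{t+1},P_1y_{t+1}}-\ip{y_t,P_1y_t}=2\ip{y_{t+1},P_1v_t}-\ip{v_t,P_1v_t}\leq2\sqrt{c_{t+1}}\,\n{Q^{-1/2}P_1v_t}.
\]
We sum over $1\le t<T$ and use $c_T\leq\ip{y_T,P_1y_T}$. The Cauchy--Schwarz inequality and \eqref{e:vt} give $(\sum_{t\leq T}c_t)^{1/2}\leq2\epsilon_1\n w_T$. Adding the two responses proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

Fix $z_0$, and let $w^\star$ be the optimal trajectory of the exact model from $z_0$.

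\emph{Step 1.} Take the exact model as model $1$. Let $w$ be the trajectory of the Nystr\"om model from $z_0$ under the gain $K$. Its shadow is $w^\star$, so Lemma~\ref{l:shadow} gives $(1-4\epsilon)\n w_T\leq\n{w^\star}_{\cJ}$ for all $T$. As $z_0$ is arbitrary, $K$ stabilizes the Nystr\"om model, and $\tilde P\preceq(1-4\epsilon)^{-2}P$.

\emph{Step 2.} We have $\eta/\gamma\leq\epsilon^2$, and hence $H\preceq\tilde H+\eta I\preceq(1+\epsilon^2)\tilde H$. By Step 1, \eqref{e:Pbounds} and $\n{\tilde Z-Z}\leq\sqrt\eta$,
\[
\sqrt\gamma\,\n{\tilde P^{1/2}\tilde Z^*\tilde H^{-1/2}}\leq\frac{\sqrt{1+\epsilon^2}+\sqrt2\,\epsilon}{1-4\epsilon}\sqrt\Lambda\leq\frac54\sqrt\Lambda .
\]
Thus $\tilde\epsilon\leq5\epsilon/4\leq1/8$. Lemma~\ref{l:shadow} now applies with the Nystr\"om model as model $1$, and with the constant $5\epsilon$.

\emph{Step 3.} Let $\hat w$ be the trajectory of the exact model from $z_0$ under $\tilde K$. Its shadow is the optimal Nystr\"om trajectory $\tilde w$ from $z_0$. So $(1-5\epsilon)\n{\hat w}_T\leq\n{\tilde w}_{\cJ}$ for all $T$. Hence $\tilde K$ stabilizes the exact model, $(1-5\epsilon)^2P\preceq\tilde P$, and $\n{\hat w-\tilde w}_{\cJ}\leq5\epsilon\n{\hat w}_{\cJ}$.

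\emph{Step 4.} The difference $h=\hat w-w^\star$ is a finite-cost trajectory of the exact model starting at zero. Its shadow $h'$ is a finite-cost trajectory of the Nystr\"om model starting at zero. Optimality of $w^\star$ and $\tilde w$ gives $\ip{w^\star,h}_{\cJ}=\ip{\tilde w,h'}_{\cJ}=0$. It follows that $\hJ-\cJ=\n h_{\cJ}^2$, and that
\[
\n h_{\cJ}^2=\ip{\hat w,h}_{\cJ}=\ip{\hat w-\tilde w,h}_{\cJ}+\ip{\tilde w,h-h'}_{\cJ}\leq5\epsilon(2+5\epsilon)\n{\hat w}_{\cJ}\n h_{\cJ}.
\]
For $\epsilon\leq1/32$, this yields $\hJ-\cJ\leq117\epsilon^2\hJ$. Rearranging gives \eqref{e:upper}. \qed

\subsection{Proof of Lemma~\ref{l:landmarks}}\label{ap:landmarks}

Let $\bar S$ be the normalized sampling operator of the list of all $N(\ell+1)$ states. Both $\Sx^*\Sx$ and $Z^*Z$ are at most $2\bar S^*\bar S$. Thus $\eta\leq2\max\{\n{\bar S\Pin^\perp}^2,\n{\bar S\Pout^\perp}^2\}$.

(a) The following bound is proved in \cite[Lemmas 10 and 11]{caldarelli}, based on \cite[Lemma 6]{rudi}. Let $V$ be the normalized sampling operator of a finite list of states, and let $\Pi$ be built from $m$ of them drawn uniformly. Then $\n{V\Pi^\perp}^2\leq\frac{48}m\log\frac{8m}{5\delta}$ with probability at least $1-\delta/2$. The first claim follows by taking $V=\bar S$ and a union bound. For the second, take $V=\Sx$ for $\Pin$ and $V=Z$ for $\Pout$. The other two terms in \eqref{e:eta} exceed the resulting bound by at most $\n{Z^*Z-\Sx^*\Sx}\leq1/n\leq1/m$.

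(b) Cohen, Nelson and Woodruff \cite[Section 4]{cohen} show that, for every matrix $X$ and every $s\geq1$, there is a diagonal matrix $\Omega$ with $O(s)$ nonzero entries such that
\[
\n{X^*\Omega^2X-X^*X}\leq\tfrac14\bigl(\n X^2+\tr(X^*X)/s\bigr).
\]
Take $X=\bar S(\bar S^*\bar S+s^{-1}I)^{-1/2}$ on the span of the training features. The right-hand side is then at most $1/2$. Use the states selected by $\Omega$ as landmarks. If $f$ is orthogonal to their features, then $\Omega\bar Sf=0$. Testing the inequality on $(\bar S^*\bar S+s^{-1}I)^{1/2}f$ gives $\n{\bar Sf}^2\leq\frac12(\n{\bar Sf}^2+\n f^2/s)$. Hence $\eta\leq2/s$, and we choose $s$ proportional to $m$. For bounded $m$, the trivial bound $\eta\leq1$ suffices. \qed

\section{Proofs of the lower bounds}

Both constructions use letters $\varsigma=(\sigma,\omega,\chi,\iota)\in\{\pm1\}^3\times\{1,\dots,r\}$. The state $\x_t$ and the input $u_t$ are functions of $(\varsigma_{t-1},\varsigma_t)$. The dataset has one trajectory for each word $\varsigma_0\cdots\varsigma_{\ell+1}$. Averages over the transitions are then exactly expectations, denoted by $\E$, over independent uniform letters. If $\ell$ is a multiple of $(8r)^3$, a single trajectory following a de Bruijn cycle of order three gives the same averages.

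Both kernels are $2\pi$-periodic in the first coordinate. Adding multiples of $2\pi$ to it makes all training states distinct without changing their features. For any $\mathfrak B$, we can then interpolate a smooth $g$ so that the data satisfy \eqref{e:plant}.

In both cases $\psi(\x_{t+1})$ is the sum of $s_{t+1}e$, where $e$ is a unit vector and $s_{t+1}$ is a function of $\varsigma_t$, and of a term with mean zero given $(\varsigma_{t-1},\varsigma_t)$. Therefore $Z^*S=e\otimes\E[s_{t+1}(\psi(\x_t),u_t)]$. By \eqref{e:G},
\begin{equation}\label{e:rankone}
A=e\otimes f_\star,\qquad B=b_\star e,\qquad
\tilde A=(\Pout e)\otimes\tilde f,\qquad\tilde B=\tilde b\,\Pout e .
\end{equation}
Here $(f_\star,b_\star)$ and $(\tilde f,\tilde b)$ minimize
\[
\mathcal L(f,b)=\gamma^{-1}\,\E\bigl(s_{t+1}-f(\x_t)-bu_t\bigr)^2+\n f^2+b^2
\]
over $\cH\times\R$ and over $\ran\Pin\times\R$, respectively. If $b_\star\neq0$, the exact model is stabilized by the gain $-\ip{f_\star,\cdot}/b_\star$. The Nystr\"om gain is
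\begin{equation}\label{e:gain}
\tilde Kz=-\frac{\tilde p\,\tilde b}{R+\tilde p\,\tilde b^2}\,\ip{\tilde f,z},\qquad\tilde p=\ip{\Pout e,\tilde P\,\Pout e}\geq0 .
\end{equation}

\subsection{Proof of Theorem~\ref{t:unstable}}\label{ap:unstable}

\paragraph*{The data} Set
\[
r=\lceil10^{-4}\gamma^{-2}\rceil,\quad
\theta=\frac1{1+4\gamma r},\quad
\lambda_0=\frac1{1+48\gamma},\quad
\mu=16\gamma\lambda_0,\quad
\beta=1+\lambda_0-\frac\theta2 .
\]
As $\gamma\leq10^{-4}$, we have $1600\gamma\leq\theta\leq1$, $\mu\leq0.002$ and $1\leq\beta\leq2$. For the kernel \eqref{e:kernel}, the functions
\[
e=\tfrac12\cos x_1,\qquad e'=\tfrac12\sin x_1,\qquad e_i=\tfrac12\cos(x_2)\,(1-|x_3-i|)_+\quad(1\leq i\leq r)
\]
are orthonormal in $\cH$. Define
\[
s_t=\tfrac14+\sqrt\gamma\,(\sigma_{t-1}+\omega_{t-1}),\quad
u_t=s_t+\sqrt\gamma\,(\sigma_t-\beta\omega_t),\quad
\x_t=\bigl(\chi_t\arccos(2s_t),\ \tfrac\pi2(1-\sigma_t),\ \iota_t\bigr).
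\]
Then $|u_t|\leq1$ and $\psi(\x_t)=s_te+\chi_t(\frac14-s_t^2)^{1/2}e'+\frac12\sigma_te_{\iota_t}$, so \eqref{e:rankone} applies.

For a pair $(f,b)$, write $a=\ip{f,e}$, $\lambda=a+b$, $\xi_i=\ip{f,e_i}/(2\sqrt\gamma)$ and $\bar\xi=\frac1r\sum_i\xi_i$. The residual $s_{t+1}-f(\x_t)-bu_t$ equals
\[
\bigl(\tfrac14-\lambda s_t\bigr)+\sqrt\gamma\,\omega_t(1+\beta b)+\sqrt\gamma\,\sigma_t(1-b-\xi_{\iota_t})-\chi_t\bigl(\tfrac14-s_t^2\bigr)^{1/2}\ip{f,e'} .
\]
These four terms are orthogonal with respect to $\E$. Hence
\[
\mathcal L=\frac{(1-\lambda)^2}{16\gamma}+2\lambda^2+a^2+b^2+(1+\beta b)^2+\frac1r\sum_i(1-b-\xi_i)^2+4\gamma\sum_i\xi_i^2+\mathcal N(f),
\]
where $\mathcal N$ is a nonnegative quadratic form in the component of $f$ orthogonal to $e,e_1,\dots,e_r$. Put
\[
X=-\tfrac12\partial_a\mathcal L=\frac{\lambda_0-\lambda}\mu+b .
\]
Both minimizers satisfy $\partial_b\mathcal L=0$, which reads $X=\beta-1-\lambda+(3+\beta^2)b+\bar\xi$. Substituting the value of $\beta-1$ and $\lambda_0-\lambda=\mu(X-b)$, we get
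\begin{equation}\label{e:foc}
(1-\mu)X=\tau b-\frac\theta2+\bar\xi,\qquad\tau:=3+\beta^2-\mu\in[3,7].
\end{equation}

\paragraph*{The exact model} At the unconstrained minimizer, $X=0$ and $\xi_i=\theta(1-b_\star)$ for all $i$. So \eqref{e:foc} gives $(\tau-\theta)b_\star=-\theta/2$, and $X=0$ gives $\lambda=\lambda_0+\mu b_\star$. Thus
\begin{equation}\label{e:exactab}
b_\star\leq-\frac\theta{14},\qquad\ip{f_\star,e}=\lambda_0+(1-\mu)|b_\star| .
\end{equation}
In particular, the exact model is stabilizable.

\paragraph*{The Nystr\"om model} Now let $a,b,\lambda,\xi_i,X$ refer to $(\tilde f,\tilde b)$. From $\mathcal L(\tilde f,\tilde b)\leq\mathcal L(0,1)\leq12$, we obtain $a^2+b^2\leq12$ and $(1-\lambda)^2\leq192\gamma$. Therefore
\begin{equation}\label{e:crude}
a+b\geq\frac45,\qquad\Bigl|\frac a{1-\mu}+1-b\Bigr|\leq6 .
\end{equation}
At any point of $\R^3$, at most two of the functions $e_i$ are nonzero. Since $\tilde f$ is a combination of at most $r/100$ features, at most $r/50$ of the $\xi_i$ are nonzero. So $\frac1r\sum_i\xi_i^2\geq50\bar\xi^2$. The function $s\mapsto\mathcal L(s\tilde f,\tilde b)$ is stationary at $s=1$, which gives
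\[
aX+(1-b)\bar\xi=\frac1{r\theta}\sum_i\xi_i^2+\mathcal N(\tilde f)\geq\frac{50\,\bar\xi^2}\theta .
\]
We eliminate $X$ with \eqref{e:foc} and use \eqref{e:crude}:
\begin{equation}\label{e:key}
\frac a{1-\mu}\Bigl(\frac\theta2-\tau b\Bigr)\leq6|\bar\xi|-\frac{50\,\bar\xi^2}\theta\leq\frac\theta5 .
\end{equation}
If $b<0$, then $a>4/5$ and the left-hand side exceeds $2\theta/5$, which is impossible. So $b\geq0$. If $a\geq0$, then \eqref{e:gain} gives $\tilde Ke\leq0$. If $a<0$, then $b>4/5$ and $\tau b-\theta/2\geq1$. In this case \eqref{e:key} gives $|a|\leq1/5$, and \eqref{e:gain} gives $\tilde Ke\leq|a|/b\leq1/4$. Thus $\tilde Ke\leq1/4$ in all cases.

\paragraph*{The closed loop} By \eqref{e:rankone}, $e$ is an eigenvector of $A+B\tilde K$. By \eqref{e:exactab} and $\theta\geq1600\gamma$, its eigenvalue is
\[
\ip{f_\star,e}+b_\star\tilde Ke\geq\lambda_0+\Bigl(\frac34-\mu\Bigr)|b_\star|\geq1-48\gamma+\frac\theta{28}>1 .
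\]
Hence $\tilde K$ does not stabilize the exact model. \qed

\subsection{Proof of Theorem~\ref{t:rate}}\label{ap:rate}

Choose $d=4^q$ with $10^5m\leq d<4\cdot10^5m$, and let $r=d-1$. Take the kernel $k(\x,\x')=\frac1d\sum_{i=1}^d\cos(x_i-x_i')$ on $\R^d$. We identify $\cH$ with $\R^d\times\R^d$ through $\psi(\x)=d^{-1/2}(\cos\x,\sin\x)$, where functions act on each coordinate. Let $\mathbf h_0,\dots,\mathbf h_r$ be the rows of the $q$-th Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$. They are orthogonal, their entries are $\pm1$, and each of them sums to $\sqrt d$. So the vectors $e_i=(d^{-1/2}\mathbf h_i,0)$ are orthonormal, and $\ip{e_i,\psi(0)}=d^{-1/2}$. Define
\[
s_t=\tfrac14(\sigma_{t-1}+\omega_{t-1}),\qquad u_t=\omega_t,\qquad
\x_t=\chi_t\arccos\bigl(s_t\mathbf h_0+\tfrac12\sigma_t\mathbf h_{\iota_t}\bigr).
\]
The cosine part of $\psi(\x_t)$ is $s_te_0+\frac12\sigma_te_{\iota_t}$, and its sine part carries the independent sign $\chi_t$. Hence \eqref{e:rankone} applies with $e=e_0$. We have $\Su^*\Sx=0$, $\Su^*\Su=1$ and $\Sx^*\Sx e_i=e_i/(4r)$ for $i\geq1$. Also, $\E[s_{t+1}u_t]=\frac14$ and $y:=\E[s_{t+1}\psi(\x_t)]=\frac1{8r}\sum_{i=1}^re_i$. It follows that
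\[
b_\star=\tilde b=\frac1{4(1+\gamma)}\in\Bigl[\frac18,\frac14\Bigr],\qquad
f_\star=\frac1{2+8\gamma r}\sum_{i=1}^re_i,\qquad
\n{\tilde f}\leq\frac{\n{\Pin y}}\gamma\leq\frac{\sqrt m}{8\gamma r}.
\]
The last inequality holds because $\ran\Pin$ is orthogonal to all but at most $m$ of the vectors $e_1,\dots,e_r$.

Take $\x_0=0$ and $z_0=\psi(0)$. Since $\gamma r\geq2$ and $\gamma^2d\geq1$, we have $1/(9\gamma\sqrt d)\leq\ip{f_\star,z_0}\leq1$. Since $Ae=0$, we have $\ip{e,Pe}=1$, and the zero input shows that $\cJ(z_0)\leq2$. The two gains satisfy
\[
|Kz_0|=\frac{b_\star}{1+b_\star^2}\ip{f_\star,z_0}\geq\frac1{81\gamma\sqrt d},\qquad
|\tilde Kz_0|\leq\frac{\n{\tilde f}}{\tilde b}\leq\frac{\sqrt m}{\gamma r}\leq\frac1{162\gamma\sqrt d}.
\]
By Bellman's equation, any input sequence that starts with $u_0$ costs at least $\cJ(z_0)+(R+B^*PB)(u_0-Kz_0)^2$. Therefore
\[
\hJ(z_0)-\cJ(z_0)\geq\frac1{162^2\gamma^2d}\geq\frac c{\gamma^2m}\,\cJ(z_0),
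\]
which is the claim. \qed

\end{document}
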